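\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}

\title{\bf The Small Noise Limit of Risk-Sensitive Adjoint Processes and Optimal Feedbacks for Almost Every Intensity of Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
In Whittle's small noise limit, the value function of a risk-sensitive control problem tends to the value $V$ of a differential game whose Hamiltonian is in general neither convex nor concave. We study whether the adjoint process and the optimal feedback converge as well. The noise is additive with a time-dependent intensity. The data are bounded and Lipschitz, the drift and running cost are $C^1$ in the state, and the minimizing control in the Hamiltonian is unique and Lipschitz. The dimension is arbitrary and $V$ need not be smooth. If the log-intensity is a continuous function plus a fractional Brownian path of Hurst index below $1/2$, then almost surely the limit points of the adjoint variable generate exactly the spatial Clarke gradient of $V$, at every point before the terminal time. We also give an algebraic error bound whose exponent does not depend on the dimension. For almost every continuous log-intensity, in the sense of prevalence, this Clarke gradient is a singleton almost everywhere, and the adjoint variables and optimal feedbacks converge almost everywhere to those of the game. An example shows that the first conclusion can fail for a constant intensity.

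\section{Introduction}

The \emph{maximum principle} (MP) and the \emph{dynamic programming principle} (DPP) are linked by the rule that the adjoint variable is the gradient of the value function along an optimal trajectory. For nonsmooth value functions, Clarke and Vinter \cite{CV87} expressed the rule with generalized gradients, and Zhou \cite{Z91} with the jets of viscosity theory (see also \cite{YZ99}).

We examine this rule in the limit that leads from risk-sensitive control to robust control. The state follows the \emph{stochastic differential equation}
\begin{equation}\label{state}
dX_s=f(s,X_s,u_s)\,ds+\sqrt{\eps a(s)}\,dW_s,\qquad X_t=x,
\end{equation}
and the cost, with risk-sensitive parameter $\mu=\theta/\eps$, is
\begin{equation}\label{cost}
J^\eps(t,x;u_\cdot)=\frac{\eps}{\theta}\log\mathbf E\exp\left\{\frac{\theta}{\eps}\Big(\int_t^Tl(s,X_s,u_s)\,ds+g(X_T)\Big)\right\}.
\end{equation}
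Whittle \cite{W90} based his risk-sensitive MP on the limit $\eps\to0$. James \cite{J92} and Fleming and McEneaney \cite{FM92} proved that the value function $V^\eps$ converges to the value $V$ of the deterministic game of nonlinear $H^\infty$ control. Criens and Nendel \cite{CN26} treat functional equations with Gaussian noise.

For fixed $\eps$, Lim and Zhou \cite{LZ05} gave a stochastic MP with adjoint processes $(p,q)$ and $(P,Q)$. Assuming a smooth value function, Dong and Shi \cite{DS25} proved that
\begin{equation}\label{DS}
p=V^\eps_x,\qquad q=V^\eps_{xx}\sigma,\qquad V^\eps_{xx}\le P
\end{equation}
along the optimal trajectory, where $\sigma$ is the diffusion coefficient. In \cite{DS26} they obtained jet inclusions without smoothness. The optimal control is a function of $p$. So the risk-sensitive controller approximates the robust one if the first relation in \eqref{DS} survives the limit, and convergence of the values does not settle this.

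The third relation in \eqref{DS} shows where the difficulty lies. In a risk-neutral problem with $C^2$ data, $P$ is bounded uniformly in the noise. The value functions are then uniformly semiconcave, and their gradients converge. In the risk-sensitive problem the equation for $P$ contains the term $\mu qq^\top$, and $\mu\to\infty$. The limiting Hamiltonian is in general neither convex nor concave, and $V$ can have corners of both signs.

Convergence of gradients is classical in regions covered by regular characteristics; see Fleming \cite{F71} and Fleming and Souganidis \cite{FS86}. For semiconcave solutions, see Camilli et al. \cite{CGM23}. For nonconvex Hamiltonians, Evans \cite{E10} introduced the adjoint method to study the structure of the limit, and Cagnetti et al. \cite{CGT11} showed that a dissipation term can persist in the limiting Hamiltonian dynamics. In our terms, the martingale part of $p$ need not vanish.

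We prove that the relation survives for almost every intensity $a(\cdot)$, in any dimension and with no convexity or curvature condition on the limiting Hamiltonian. The assumptions are (H1) and (H2) below; the main one is that the minimizing control is unique and Lipschitz. Theorem \ref{T1} identifies the convex hull of the limits of $V^\eps_x$ with the spatial Clarke gradient of $V$, at all points with $t<T$ simultaneously. It holds almost surely when $\log a$ is perturbed by a fractional Brownian path of Hurst index below $1/2$, as in rough volatility models \cite{GJR18}. Theorem \ref{T2} shows that, for a prevalent set of continuous log-intensities, this Clarke gradient is a single point almost everywhere. The optimal feedbacks then converge almost everywhere.

The idea is as follows. By \eqref{DS}, $V^\eps_x$ along the optimal trajectory is a martingale up to a bounded drift, after a change of measure. This is the mechanism of \cite{E10,CGT11}. A wrong value of $V^\eps_x$ therefore produces a short, nearly classical extremal that has a wrong costate but the right action. Our main observation is that the difference between the increment of $V$ and the action of such an extremal is strictly increasing in $a$. A rough random intensity is unlikely to make it small at many consecutive times, while the extremals form only a finite-dimensional family.

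The use of monotonicity in a random coefficient recalls Wegner's estimate \cite{W81}. Regularization by a random quadratic Hamiltonian was studied by Gassiat and Gess \cite{GG19}. There the coefficient of $|V_x|^2$ is white noise. Here it is continuous and the perturbation can be arbitrarily small, so an indefinite Hamiltonian stays indefinite. The formulation of regularization by noise in terms of prevalence follows Galeati and Gubinelli \cite{GG22}.

Section 2 sets up the problem and collects known facts. Section 3 contains the two theorems and their proofs. Section 4 applies them to feedbacks and trajectories and gives an example with constant intensity. Section 5 lists the limits of the results.

\medskip
\noindent$\mathit{Notations}$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $B_r(z)$ for an open ball, $B_r=B_r(0)$, and $\co$ for the convex hull. The Lebesgue measure of a set $S$ is $|S|$. A set $S\subset C([0,T])$ is \emph{prevalent} if there are a Borel set $S'\subset S$ and a random continuous function $\rho$ such that, for every $b_0\in C([0,T])$, $b_0+\rho\in S'$ almost surely. Prevalent sets are dense, and countable intersections of them are prevalent \cite{C72,HSY92}.

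\section{Problem statement and preliminaries}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbf P)$. Fix $T,\theta>0$ and a compact set $U$ in a Euclidean space. Admissible controls are the progressively measurable $U$-valued processes. An \emph{intensity} is a function $a=e^b$ with $b\in C([0,T])$. It is deterministic and known to the controller. When we choose $b$ at random, we do so once, on another probability space with probability $\mathbb P$.

\medskip
{\bf Problem (SN)}. Given $a$, $\eps\in(0,1]$ and $(t,x)$, minimize \eqref{cost} subject to \eqref{state}.
\medskip

Its value function is $V^\eps$. We impose two assumptions.

\smallskip
\noindent$(\mathbf{H1})$ The functions $f,l,g$ are bounded and Lipschitz in all their variables. The derivatives $f_x,l_x$ exist and are continuous.

\smallskip
\noindent$(\mathbf{H2})$ The function $u\mapsto l(t,x,u)+\langle p,f(t,x,u)\rangle$ has a unique minimizer $\hat u(t,x,p)$ in $U$, and $\hat u$ is Lipschitz on $[0,T]\times\R^n\times B_R$ for every $R$.

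\smallskip
Let $\hat f(t,x,p)$ and $\hat l(t,x,p)$ be the values of $f$ and $l$ at $u=\hat u(t,x,p)$, and put
\[
H(t,x,p):=\hat l+\langle p,\hat f\rangle,\qquad \mathcal H(t,x,p):=H(t,x,p)+\tfrac{\theta}{2}a(t)|p|^2.
\]
Since the minimizer is unique, $H$ is $C^1$ in $(x,p)$. We have $H_p=\hat f$, and $H_x=l_x+f_x^\top p$ evaluated at $\hat u$. The Hamilton-Jacobi-Bellman equation and its limit are
\begin{align}
&V^\eps_t+\mathcal H(t,x,V^\eps_x)+\tfrac{\eps}{2}a(t)\Delta V^\eps=0,&&V^\eps(T,\cdot)=g,\label{HJB}\\
&V_t+\mathcal H(t,x,V_x)=0,&&V(T,\cdot)=g.\label{HJI}
\end{align}
Equation \eqref{HJI} is the Isaacs equation of the game with dynamics $\dot X=f+\sqrt a\,v$ and running cost $l-|v|^2/(2\theta)$, in which the disturbance $v$ maximizes. A viscosity subsolution $w$ satisfies $\alpha+\mathcal H(t,x,\pi)\ge0$ for every $(\alpha,\pi)$ in the superdifferential $D^+w(t,x)$.

We add a superscript $a$ when the intensity must be displayed. Throughout, $R$ is a bound for $\|b\|_\infty$. Constants $C$ depend only on $R$ and the data, unless stated otherwise. The next lemma collects standard facts; see \cite{FS06,J92} for (i), and \cite{CL83,CL84,T21} for (ii) and (iii).

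\begin{mylem}\label{Lbasic}
Let (H1), (H2) hold. There is $K\ge1$, independent of $a$ and $\eps$, with the following properties.

(i) The function $V^\eps$ is bounded and continuous, is of class $C^{1,2}$ on $[0,T)\times\R^n$, solves \eqref{HJB}, and satisfies $|V^\eps_x|\le K$. The feedback $u^\eps(t,x):=\hat u(t,x,V^\eps_x(t,x))$ is optimal.

(ii) Equation \eqref{HJI} has a unique bounded Lipschitz viscosity solution $V$. It is $K$-Lipschitz in $x$ and depends continuously on $b$ in the uniform norm. The function $V(t,\cdot)$ depends only on $b|_{[t,T]}$. Moreover,
\begin{equation}\label{rate}
\|V^\eps-V\|_\infty\le C\sqrt\eps,
\end{equation}
where $C$ depends on $g$ only through its Lipschitz constant.

(iii) Put $c_*:=\sup|f|+\theta e^RK$. Let $w_1,w_2$ be a Lipschitz subsolution and supersolution of the equation in \eqref{HJI}, both $K$-Lipschitz in space, near the cone $\{(\tau,z):s<\tau<s',\ |z-z_0|\le c_*(\tau-s)\}$. If $w_1\le w_2$ on the base $\tau=s'$ of the cone, then $w_1(s,z_0)\le w_2(s,z_0)$.
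\end{mylem}

No modulus of continuity of $a$ enters these constants. The bound $K$ comes from Gronwall's inequality, applied pathwise with a fixed control. The time change $\int a$ gives \eqref{HJB} a constant principal part. For \eqref{rate} one doubles the space variable with the penalty $|x-y|^2/(2\sqrt\eps)$. At an extremum $|x-y|\le K\sqrt\eps$, the terms $a|p|^2$ cancel, and the viscous term costs at most $ne^R\sqrt\eps/2$.

Let $C_1$ be a bound for $|H_x|$ on $\{|p|\le K\}$. In the present setting the first two relations in \eqref{DS} need no additional smoothness assumption.

\begin{mylem}\label{Ladj}
Let (H1), (H2) hold, and let $X$ be the trajectory from $(t,x)$ under the feedback $u^\eps$. For $s<T$ set
\[
Y_s:=V^\eps(s,X_s),\qquad p_s:=V^\eps_x(s,X_s),\qquad q_s:=\sqrt{\eps a(s)}\,V^\eps_{xx}(s,X_s).
\]
Then $(p,q)$ satisfies the first-order adjoint equation of \cite{LZ05,DS25},
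\begin{equation}\label{adj}
dp_s=-\big[H_x(s,X_s,p_s)+\theta\sqrt{a(s)/\eps}\;q_sp_s\big]ds+q_s\,dW_s.
\end{equation}
There are a probability $\mathbf Q$ equivalent to $\mathbf P$ and a $\mathbf Q$-Brownian motion $\widetilde W$ such that
\begin{equation}\label{tilt}
\left\{
\begin{aligned}
dX_s&=\big[\hat f(s,X_s,p_s)+\theta ap_s\big]ds+\sqrt{\eps a}\,d\widetilde W_s,\\
dY_s&=-\big[\hat l(s,X_s,p_s)-\tfrac\theta2a|p_s|^2\big]ds+\sqrt{\eps a}\,\langle p_s,d\widetilde W_s\rangle,\\
dp_s&=-H_x(s,X_s,p_s)\,ds+q_s\,d\widetilde W_s.
\end{aligned}
\right.
\end{equation}
\end{mylem}

\begin{proof}
The function $\mathcal H(t,x,V^\eps_x)$ has the continuous spatial gradient $H_x+V^\eps_{xx}(\hat f+\theta aV^\eps_x)$. Mollify \eqref{HJB} in $x$, differentiate it, and apply It\^o's formula to the mollified gradient. After the equation is used, all integrands converge locally uniformly as the mollification is removed. This gives \eqref{adj}.

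Since $p$ is bounded, Girsanov's theorem applies to $d\widetilde W=dW-\theta\sqrt{a/\eps}\,p\,ds$. This gives the first and third equations in \eqref{tilt}. The second follows from It\^o's formula and \eqref{HJB}.
\end{proof}

For a set $D\subset[0,T]\times\R^n$ of positive measure, let $\mathcal K(D)$ be the smallest closed convex set that contains $V_x$ almost everywhere on $D$. Define
\[
\partial^r_xV(t,x):=\mathcal K\big(B_r(t,x)\cap([0,T]\times\R^n)\big),\qquad \partial_xV(t,x):=\bigcap_{r>0}\partial^r_xV(t,x).
\]
We call $\partial_xV$ the \emph{spatial Clarke gradient}. It is the projection on the space variables of Clarke's generalized gradient of $V$. The enlargement $\partial^r_xV$ is of Goldstein's type \cite{G77}.

If $D$ is open and $\langle e,V_x\rangle\le c$ a.e. on $D$, the same bound holds for the difference quotients of $V$ along segments in $D$ of direction $e$. Hence
\begin{equation}\label{super}
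(s,z)\in D,\quad(\alpha,\pi)\in D^+V(s,z)\quad\Longrightarrow\quad\pi\in\mathcal K(D).
\end{equation}

The set of \emph{limiting adjoint variables} at a point $(t,x)$ with $t<T$ is
\[
\Pi(t,x):=\big\{\lim_{k\to\infty}V^{\eps_k}_x(t_k,x_k):\ \eps_k\to0,\ (t_k,x_k)\to(t,x)\big\}.
\]
It is nonempty and compact. Given $\delta>0$, $V^\eps_x$ lies within $\delta$ of $\co\Pi(t,x)$ on a fixed neighborhood of $(t,x)$ for all small $\eps$. Since $V^\eps_x\to V_x$ weakly-$*$, we have for every intensity
\begin{equation}\label{easy}
\partial_xV(t,x)\subset\co\Pi(t,x).
\end{equation}

\section{Main results}

The first theorem gives the reverse inclusion, with an error bound.

\begin{mythm}\label{T1}
Let (H1), (H2) hold. Let $b_0\in C([0,T])$, $\varsigma>0$, and let $\mathsf B$ be a fractional Brownian motion with Hurst index $\gamma\in(0,\frac12)$. Fix $0<\kappa<(1-2\gamma)/18$. For almost every path of $\mathsf B$, Problem (SN) with $a=\exp(b_0+\varsigma\mathsf B)$ has the following properties.

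(i) For every $R>0$ there is $\eps_0>0$ such that
\begin{equation}\label{main1}
\dist\big(V^\eps_x(t,x),\,\partial^{\eps^\kappa}_xV(t,x)\big)\le\eps^\kappa
\end{equation}
whenever $\eps<\eps_0$, $0\le t\le T-\eps^\kappa$ and $|x|\le R$.

(ii) For every $(t,x)\in[0,T)\times\R^n$,
\begin{equation}\label{main2}
\co\Pi(t,x)=\partial_xV(t,x).
\end{equation}
\end{mythm}

The Clarke gradient of a general Lipschitz function can be large at every point. The second theorem excludes this for almost every intensity.

\begin{mythm}\label{T2}
Let (H1), (H2) hold. For a prevalent set of $b\in C([0,T])$, Problem (SN) with $a=e^b$ satisfies
\begin{equation}\label{main3}
\Pi(t,x)=\partial_xV(t,x)=\{V_x(t,x)\}\quad\text{for a.e. }(t,x)\in[0,T)\times\R^n.
\end{equation}
In particular, $V^\eps_x\to V_x$ and $u^\eps\to u^0$ almost everywhere as $\eps\to0$, where $u^0(t,x):=\hat u(t,x,V_x(t,x))$ is the feedback of the game.
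\end{mythm}

In both theorems the exceptional set of intensities may depend on the data.

\subsection{Approximate extremals}

Let $s\le s_0\le T$, $y\in\R^n$ and $|p|\le K$. Removing the noise from \eqref{tilt} and freezing the state and costate in the coefficients leads to the arc
\[
y(s):=y-\int_s^{s_0}\big[\hat f(\tau,y,p)+\theta a(\tau)p\big]d\tau.
\]
Its \emph{defect} is the increment of $V$ minus its action:
\begin{equation}\label{defect}
F(s;s_0,y,p):=V(s,y(s))-V(s_0,y)-\int_s^{s_0}\big[\hat l(\tau,y,p)-\tfrac\theta2a(\tau)|p|^2\big]d\tau.
\end{equation}
The defect is $C$-Lipschitz in $(y,p)$, and $|y(s)-y|\le c_*(s_0-s)$.

\begin{mylem}\label{Lsample}
There is a constant $C_0$ with the following property. Let $0\le t<t'<T$ and $0<d\le1$. Let $\mathcal K\subset\R^n$ be nonempty, closed and convex, with
\[
\dist(V^\eps_x(t,x),\mathcal K)\ge2d+C_1(t'-t).
\]
Let $I_1,\dots,I_J\subset[t,t']$ be closed intervals of length $\ell$ with disjoint interiors. Then one of them, $I_j=[s_0-\ell,s_0]$, and some $y,p$ satisfy
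\[
|p|\le K,\qquad\dist(p,\mathcal K)\ge d,\qquad|y-x|\le C_0\big(t'-t+\sqrt{\eps/d}\big),
\]
and
\begin{equation}\label{small}
|F(s;s_0,y,p)|\le C_0\Big(\frac{\ell}{\sqrt{Jd}}+\ell^2+\sqrt{\eps/d}\Big),\qquad s\in I_j.
\end{equation}
\end{mylem}

\begin{proof}
We use \eqref{tilt}, started at $(t,x)$. The process
\[
N_s:=\int_t^sq\,d\widetilde W=p_s-p_t+\int_t^sH_x\,d\tau
\]
is bounded by $C_2:=2K+C_1T$, so it is a $\mathbf Q$-martingale. Choose a unit vector $e$ with $\langle e,p_t\rangle-\sup_{\pi\in\mathcal K}\langle e,\pi\rangle=\dist(p_t,\mathcal K)$. Let $A$ be the event that $\langle e,N_s\rangle>-d$ for all $s\in[t,t']$. On $A$ we have $\dist(p_s,\mathcal K)\ge d$ throughout $[t,t']$. Optional stopping gives $0\le-d(1-\mathbf Q(A))+C_2\mathbf Q(A)$, so that
\[
\mathbf Q(A)\ge d/(C_2+1).
\]

Put
\[
\Xi:=\sum_{j=1}^J\sup_{s,s'\in I_j}|N_s-N_{s'}|^2+\sup_{s\le t'}\Big|\int_t^s\sqrt a\,d\widetilde W\Big|^2+\sup_{s\le t'}\Big|\int_t^s\sqrt a\,\langle p,d\widetilde W\rangle\Big|^2.
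\]
Doob's inequality and the orthogonality of martingale increments give $\mathbf E_{\mathbf Q}\Xi\le C$. Hence $\Xi\le C/d$ on a subset of $A$ of positive probability. Fix a sample point in this subset at which the integral forms of \eqref{tilt} hold.

On some $I_j=[s_0-\ell,s_0]$ the oscillation of $N$ is at most $C/\sqrt{Jd}$. Set $y:=X_{s_0}$ and $p:=p_{s_0}$. The bound on $|y-x|$ follows from \eqref{tilt}. For $s\in I_j$ we also have
\[
|p_s-p|\le C\big((Jd)^{-1/2}+\ell\big),\qquad|X_s-y|\le C\big(\ell+\sqrt{\eps/d}\big).
\]
Integrate the first two equations of \eqref{tilt} over $[s,s_0]$. Since $\hat f$ and $\hat l$ are Lipschitz, both
\[
|X_s-y(s)|\quad\text{and}\quad\Big|Y_s-Y_{s_0}-\int_s^{s_0}\big[\hat l(\tau,y,p)-\tfrac\theta2a|p|^2\big]d\tau\Big|
\]
are at most $C(\ell/\sqrt{Jd}+\ell^2+\sqrt{\eps/d})$. Now \eqref{small} follows from \eqref{rate} and the Lipschitz continuity of $V$.
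\end{proof}

\subsection{Dependence of the defect on the intensity}

The next lemma is the key step. It uses no regularity of $V$ beyond Lipschitz continuity.

\begin{mylem}\label{Lmono}
Let $0\le s<s'\le s_0\le T$ with $s_0-s\le\ell$, and let $|p|\le K$. Let $a,\tilde a$ be intensities with logarithms bounded by $R$, such that $\tilde a=a$ on $[s',T]$ and $\tilde a\ge a$ on $[s,s']$. Put $D:=(s,s')\times B_{4c_*\ell}(y)$, and suppose that $\dist(p,\mathcal K^a(D))\ge d$. Then
\begin{equation}\label{mono}
F^{\tilde a}(s;s_0,y,p)-F^a(s;s_0,y,p)\ge\Big(\frac{d^2}2-C_1K\ell\Big)\,\theta\int_s^{s'}(\tilde a-a)\,d\tau.
\end{equation}
\end{mylem}

\begin{proof}
Let $\lambda(\tau):=\theta\int_\tau^{s'}(\tilde a-a)$ and $\lambda_0:=\lambda(s)$. The two arcs satisfy $y^{\tilde a}(s)=y^a(s)-\lambda_0p$. For $\tau\in[s,s']$ define
\[
w(\tau,z):=V^a\big(\tau,z+\lambda(\tau)p\big)+\tfrac12\lambda(\tau)\big(d^2-|p|^2\big)-C_1K\lambda_0(s'-\tau).
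\]
Consider the cone of Lemma \ref{Lbasic}(iii) with vertex $(s,y^{\tilde a}(s))$. On this cone,
\[
|z+\lambda(\tau)p-y|\le|z-y^{\tilde a}(s)|+(\lambda_0-\lambda(\tau))|p|+|y^a(s)-y|\le3c_*\ell.
\]
So, near the cone, $V^a$ is evaluated only at points of $D$.

Let $(\tilde\alpha,\pi)\in D^+w(\tau,z)$ at such a point. Since $\lambda$ is $C^1$, there is $\alpha$ such that $(\alpha,\pi)\in D^+V^a(\tau,z+\lambda(\tau)p)$ and
\[
\tilde\alpha=\alpha-\theta(\tilde a-a)\big[\langle\pi,p\rangle+\tfrac12d^2-\tfrac12|p|^2\big]+C_1K\lambda_0.
\]
Since $V^a$ is a subsolution,
\[
\alpha\ge-\mathcal H^a(\tau,z+\lambda(\tau)p,\pi)\ge-\mathcal H^a(\tau,z,\pi)-C_1K\lambda_0.
\]
By \eqref{super}, $|\pi-p|\ge d$. Therefore
\[
\tilde\alpha+\mathcal H^{\tilde a}(\tau,z,\pi)\ge\tfrac\theta2(\tilde a-a)\big(|\pi-p|^2-d^2\big)\ge0.
\]
Thus $w$ is a subsolution for the intensity $\tilde a$. It equals $V^{\tilde a}$ at time $s'$, so Lemma \ref{Lbasic}(iii) gives
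\[
V^{\tilde a}(s,y^{\tilde a}(s))\ge V^a(s,y^a(s))+\tfrac12\lambda_0(d^2-|p|^2)-C_1K\ell\lambda_0.
\]
When $a$ is replaced by $\tilde a$, the remaining terms of \eqref{defect} increase by $\frac12\lambda_0|p|^2$. This proves \eqref{mono}.
\end{proof}

Fix an integer $M\ge1$, numbers $h,d,\delta>0$, and a triple $(s_0,y,p)$ with $Mh\le s_0\le T$ and $|p|\le K$. Put $s_i:=s_0-ih$. Let $\mathcal E(s_0,y,p)$ be the set of $b$ with $\|b\|_\infty\le R$ such that, for $a=e^b$ and all $i=1,\dots,M$,
\[
\dist\Big(p,\mathcal K^a\big((s_i,s_{i-1})\times B_{4c_*Mh}(y)\big)\Big)\ge d,\qquad|F^a(s_i;s_0,y,p)|\le\delta.
\]
The first condition says that $\langle e,V_x-p\rangle\le-d$ a.e. on the cylinder for some unit vector $e$. This is preserved under uniform limits of $V$, so $\mathcal E(s_0,y,p)$ is closed.

From now on, fix $\phi\in C_c^\infty((0,1))$ with $\phi\ge0$ and $\int\phi=1$.

\begin{mylem}\label{Lprob}
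Let $b=b_0+\varsigma\mathsf B$ be as in Theorem \ref{T1}. If $d^2\ge4C_1KMh$, then
\[
\mathbb P\big(b\in\mathcal E(s_0,y,p)\big)\le\Big(\frac{C\delta}{d^2h^{1+\gamma}}\Big)^M,
\]
where $C$ also depends on $\varsigma$ and $\gamma$.
\end{mylem}

\begin{proof}
Let $\phi_i(s):=\phi((s-s_i)/h)$. By the spectral representation of fractional Brownian motion, $\phi_i$ belongs to the Cameron-Martin space of $\varsigma\mathsf B$, and its squared norm there is at most
\[
C\int_\R|\omega|^{2\gamma+1}|\widehat{\phi_i}(\omega)|^2d\omega\le Ch^{-2\gamma}.
\]
Let $\Gamma$ be the Gram matrix of $\phi_1,\dots,\phi_M$ in this space. Gaussian projection (see \cite{B98}) gives
\[
b=b^\perp+\sum_{i=1}^M\xi_i\phi_i,
\]
where $\xi$ is independent of $b^\perp$ and is Gaussian with covariance $\Gamma^{-1}$. By Hadamard's inequality, the density of $\xi$ is at most $(\det\Gamma)^{1/2}\le(Ch^{-\gamma})^M$.

Fix $b^\perp$, and let $S\subset\R^M$ be the set of $\xi$ for which $b\in\mathcal E(s_0,y,p)$. Suppose that $\xi,\tilde\xi\in S$ agree in their first $i-1$ coordinates and that $\xi_i\le\tilde\xi_i$. The corresponding intensities agree on $[s_{i-1},T]$ and are ordered on $[s_i,s_{i-1}]$. Lemma \ref{Lmono} with $\ell=Mh$ yields
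\[
2\delta\ge\frac{\theta d^2}4\int_{s_i}^{s_{i-1}}(\tilde a-a)\,d\tau\ge\frac{\theta d^2}4e^{-R}h\,(\tilde\xi_i-\xi_i).
\]
So, once the first $i-1$ coordinates of a point of $S$ are fixed, the $i$th lies in an interval of length $C\delta/(d^2h)$. Fubini's theorem gives $|S|\le(C\delta/(d^2h))^M$. Multiplying by the bound on the density proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

It suffices to prove (i) for each integer $R$, almost surely on the event $\|b\|_\infty\le R$. Choose $\nu$, $\iota$ and an integer $M$ such that
\[
3\kappa<\nu<\frac{1-2\gamma}6,\qquad2\iota=\frac12-\gamma-3\nu>0,\qquad M\iota\ge4n+2.
\]
In this proof constants may also depend on $M$, $\varsigma$ and $\gamma$. For $h=2^{-k}$ put $r:=h^\nu$, and consider the sets $\mathcal E(s_0,y,p)$ with parameters
\[
d=r/2,\qquad\delta=h^{3/2-\iota}/r.
\]
Let $(s_0,y,p)$ range over the grid
\[
s_0\in h\mathbb Z\cap[Mh,T],\qquad y,p\in h^2\mathbb Z^n,\qquad|y|\le R+1,\qquad|p|\le K.
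\]
The grid has at most $Ch^{-4n-1}$ points. Since $2\nu<1$, Lemma \ref{Lprob} applies for large $k$, and $\delta/(d^2h^{1+\gamma})=4h^\iota$. The probability that $b$ belongs to one of these sets is therefore at most $Ch$. By the Borel-Cantelli lemma, almost surely
\begin{equation}\label{avoid}
\text{for all large $k$, $b$ belongs to none of the sets $\mathcal E(s_0,y,p)$ of level $k$.}
\end{equation}

Fix $b$ with $\|b\|_\infty\le R$ that satisfies \eqref{avoid}. For small $\eps$, choose $h=2^{-k}$ with $h^3/8<\eps\le h^3$. Then $r=o(\eps^\kappa)$ as $\eps\to0$. Suppose that \eqref{main1} fails at $(t,x)$, where $t\le T-\eps^\kappa$ and $|x|\le R$. Apply Lemma \ref{Lsample} with
\[
\mathcal K=\partial^{\eps^\kappa}_xV(t,x),\qquad t'=t+r,\qquad\ell=Mh,
\]
with $r$ in the role of $d$, and with $J\ge r/(2Mh)$ intervals whose endpoints lie in $h\mathbb Z$. We obtain $(s_0,y,p)$ such that $|y-x|\le Cr$, $\dist(p,\mathcal K)\ge r$, and
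\[
|F(s_0-ih;s_0,y,p)|\le Ch^{3/2}/r,\qquad i=1,\dots,M.
\]

Round the coordinates of $y$ and $p$ toward zero to points of $h^2\mathbb Z^n$. This changes the defects by at most $Ch^2$. For small $\eps$ they are then at most $\delta$, and $\dist(p,\mathcal K)\ge r/2$. The cylinders $(s_i,s_{i-1})\times B_{4c_*Mh}(y)$ lie in $B_{\eps^\kappa}(t,x)$, so their sets $\mathcal K(\cdot)$ are contained in $\mathcal K$. Hence $b\in\mathcal E(s_0,y,p)$, contrary to \eqref{avoid}. None of the smallness conditions on $\eps$ depends on $(t,x)$, so (i) is proved.

For (ii), let $\eps_k\to0$, $(t_k,x_k)\to(t,x)$ and $r'>0$. For large $k$ we have $\partial^{\eps_k^\kappa}_xV(t_k,x_k)\subset\partial^{r'}_xV(t,x)$. By (i), $\Pi(t,x)\subset\partial^{r'}_xV(t,x)$. Letting $r'\to0$ and using \eqref{easy} gives \eqref{main2}. \qed

\begin{Remark}
Condition \eqref{avoid}, required for all integers $R$, defines a Borel set that does not depend on $b_0$. So the conclusions of Theorem \ref{T1} hold on a prevalent set. Consequently the conclusions of both theorems hold together on a prevalent set.
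\end{Remark}

\subsection{Proof of Theorem \ref{T2}}

For a $K$-Lipschitz function $v$ on $\R^n$, measure its distance from an affine function by
\[
\beta(v;x,r):=\frac1r\min_{|\bar p|\le K}\ \max_{|z-x|\le r}|v(z)-v(x)-\langle\bar p,z-x\rangle|.
\]
The following lemma is a form of Dorronsoro's estimate \cite{D85}. We include the short proof.

\begin{mylem}\label{Lflat}
For $\Lambda\ge1$ and every $K$-Lipschitz $v$,
\[
\sum_{k\ge1}\int_{B_R}\beta(v;x,\Lambda2^{-k})^{n+2}dx\le C(n,K,R,\Lambda).
\]
\end{mylem}

\begin{proof}
Subtract $v(0)$ and multiply by a cutoff equal to $1$ on $B_{R+\Lambda}$. This does not change the left side, and now $\|\nabla v\|_{L^2}\le C$. Let $\varrho_r$ be a standard mollifier supported in $B_r$, and put
\[
e_r(x,z):=r^{-1}[v(x+rz)-v(x)]-\langle(\nabla v*\varrho_r)(x),z\rangle,\qquad|z|\le1.
\]
For $x\in B_R$ and $r\le\Lambda$, the function $e_r(x,\cdot)$ is $2K$-Lipschitz and vanishes at $0$. Hence
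\[
\beta(v;x,r)^{n+2}\le\sup_z|e_r(x,z)|^{n+2}\le C\int_{B_1}e_r(x,z)^2dz.
\]
The Fourier transform of $e_r(\cdot,z)$ is bounded by $C|\omega||\hat v(\omega)|\min\{r|\omega|,(r|\omega|)^{-1}\}$. The squares of the last factor have a bounded sum over $r=\Lambda2^{-k}$. Plancherel's theorem finishes the proof.
\end{proof}

We shall make $a$ oscillate at a scale where $V$ is nearly affine. Since $V$ depends on $a$, each scale is drawn only after $V$ has been determined at all later times.

\medskip
\emph{Step 1. The random perturbation.} For $m\ge1$ put
\[
J:=2^{6m},\qquad N:=2^{10m(n+2)+m}.
\]
Let $r_1,\xi_1,r_2,\xi_2,\dots$ be independent. Each $\xi_i$ is uniform on $[0,1]$, and
\[
\mathbb P(r_i=2^{-k})=c_N2^k,\qquad N<k\le2N,
\]
where $c_N$ is the normalizing constant. Note that $\mathbb Er_i=c_NN$. Put $t_0:=T$, $t_i:=t_{i-1}-r_i$ and $\ell_i:=2^{-7m}r_i$. We call $[t_i,t_{i-1}]$ the $i$th \emph{block}.

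Divide the part $[t_{i-1}-2^{-m}r_i,t_{i-1}]$ of this block into $J$ \emph{cells} of length $\ell_i$. On the left half $[c,c+\ell_i/2]$ of each cell set
\[
\rho_m(s):=2^{-m}\xi_i\,\phi\big(2(s-c)/\ell_i\big),
\]
and set $\rho_m:=0$ elsewhere. Use independent variables for different $m$. Then $\rho:=\sum_m\rho_m$ is continuous on $[0,T]$, and $\|\rho\|_\infty\le\|\phi\|_\infty$.

Fix $b_0\in C([0,T])$ and let $b:=b_0+\rho$. Take any $R\ge\|b_0\|_\infty+\|\phi\|_\infty$, and put $\Lambda:=2(C_0+c_*+1)$.

\medskip
\emph{Step 2. Most points are regular.} Call a cell of the $i$th block \emph{unbalanced} if the integrals of $a$ over its two halves differ by at least $4^{-m}\ell_i$. Call $(t,x)\in[0,T]\times B_R$ \emph{$m$-regular} if, for some $i\ge2$ with $t_i\ge0$,
\begin{itemize}
\item[(a)] $t_i<t<t_{i-1}-2^{-m}r_i$;
\item[(b)] at least $J/2$ cells of the $i$th block are unbalanced;
\item[(c)] $\beta(V(t_{i-1},\cdot);x,\Lambda r_i)\le2^{-10m}$.
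\end{itemize}
Let $Z_m$ be the set of the remaining points of $[0,T]\times B_R$. We claim that
\begin{equation}\label{Zm}
\mathbb E|Z_m|\le C2^{-m}.
\end{equation}

The times that satisfy (a) for no such $i$ have measure at most $2^{1-N}+2^{-m}T$.

For (b), fix all the random variables except $\xi_i$. For each cell, the integral of $a$ over the left half minus the integral over the right half has derivative at least $e^{-R}2^{-m}\ell_i/2$ in $\xi_i$. So the cell fails to be unbalanced with probability at most $C2^{-m}$. By Markov's inequality, (b) fails with conditional probability at most $C2^{-m}$. The expected total length of the blocks in $[0,T]$ where (b) fails is thus at most $C2^{-m}$.

For (c), observe that $V(t_{i-1},\cdot)$ is determined by $b|_{[t_{i-1},T]}$. Hence the pair $(t_{i-1},V(t_{i-1},\cdot))$ is independent of $r_i$. On $\{t_{i-1}>0\}$, Lemma \ref{Lflat} and Chebyshev's inequality bound the conditional expectation of
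\[
r_i\,\big|\{x\in B_R:\text{(c) fails}\}\big|
\]
by $Cc_N2^{10m(n+2)}=C2^{-m}\mathbb Er_i$. Finally,
\[
\sum_i\mathbb P(t_{i-1}>0)\,\mathbb Er_i=\mathbb E\sum_i1_{\{t_{i-1}>0\}}r_i\le T+1.
\]
This proves \eqref{Zm}.

\medskip
\emph{Step 3. The set $\Pi$ is small at regular points.} Let $(t,x)$ be $m$-regular. Write $t'=t_{i-1}$, $r=r_i$, $\ell=\ell_i$, and let $\bar p$ be a minimizing slope in (c). Note that $r\le2^{-10m}$ and $2^{-10m}r=8^{-m}\ell$. We show that
\begin{equation}\label{ball}
\Pi(t,x)\subset\{p:|p-\bar p|\le3/m\}
\end{equation}
once $m$ exceeds a constant depending only on $R$ and the data.

Put
\[
w(s,z):=V(t',x)+\langle\bar p,z-x\rangle+\int_s^{t'}\mathcal H(\tau,x,\bar p)\,d\tau.
\]
On $(t'-r,t')\times B_{\Lambda r}(x)$, the functions $w\pm\Lambda r\,(2^{-10m}+C_1(t'-s))$ are a supersolution and a subsolution. By (c) they enclose $V$ at time $t'$. Lemma \ref{Lbasic}(iii) gives
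\begin{equation}\label{plane}
|V-w|\le C8^{-m}\ell\quad\text{on }[t'-r,t']\times B_{\Lambda r/2}(x).
\end{equation}

Suppose that \eqref{ball} fails. Then $|V^\eps_x(t^\eps,x^\eps)-\bar p|>3/m$ along a sequence $(\eps,t^\eps,x^\eps)\to(0,t,x)$. Apply Lemma \ref{Lsample} at $(t^\eps,x^\eps)$ with $\mathcal K=\{\bar p\}$, $d=1/m$, and the unbalanced cells as the intervals. For small $\eps$ these cells lie in $[t^\eps,t']$, by (a). We obtain an unbalanced cell $[s_0-\ell,s_0]$ and $y,p$ with $|p-\bar p|\ge1/m$, such that on this cell
\begin{equation}\label{Fsmall}
|F(s;s_0,y,p)|\le C\big(\sqrt m\,8^{-m}\ell+\sqrt{\eps m}\big).
\end{equation}

For small $\eps$ the arc $y(s)$ stays in $B_{\Lambda r/2}(x)$ on the cell, by the choice of $\Lambda$. Substituting \eqref{plane} into \eqref{defect} gives
\[
F(s;s_0,y,p)=\int_s^{s_0}\Big[\psi(\tau)+\frac\theta2a(\tau)|p-\bar p|^2\Big]d\tau+O(8^{-m}\ell),
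\]
where
\[
\psi(\tau):=H(\tau,x,\bar p)-\hat l(\tau,y,p)-\langle\bar p,\hat f(\tau,y,p)\rangle
\]
is $C$-Lipschitz. In the combination $F(s_0-\ell)-2F(s_0-\ell/2)$, the integral becomes the difference between the integrals over the two halves of the cell. The contribution of $\psi$ is $O(\ell^2)$. Since the cell is unbalanced, \eqref{Fsmall} implies
\[
\frac\theta2m^{-2}4^{-m}\ell\le C\big(\sqrt m\,8^{-m}\ell+\sqrt{\eps m}\big).
\]
Letting $\eps\to0$ gives $2^m\le Cm^{5/2}$, which is false for large $m$. This proves \eqref{ball}.

\medskip
\emph{Step 4. Conclusion.} By \eqref{Zm}, almost surely $\sum_m|Z_m|<\infty$. Then almost every point of $[0,T]\times B_R$ is $m$-regular for all large $m$, and \eqref{ball} shows that $\Pi(t,x)$ is a single point. By \eqref{easy}, $\partial_xV(t,x)$ is the same point. It follows that $V(t,\cdot)$ is differentiable at $x$ with this gradient. Letting $R\to\infty$ along the integers, we find that \eqref{main3} holds almost surely for $b=b_0+\rho$, for every $b_0$.

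It remains to check measurability. For fixed $\eps>0$ and $t<T$, $V^\eps_x(t,x)$ is continuous in $b$, by uniqueness for \eqref{HJB} and interior estimates. The diameter of $\Pi(t,x)$ is the decreasing limit, as $k\to\infty$, of the diameters of the sets
\[
\{V^\eps_x(s,z):\ \eps<1/k,\ (s,z)\in B_{1/k}(t,x),\ 0\le s<T\}.
\]
These diameters are lower semicontinuous in $(b,t,x)$. By Fubini's theorem, the set of $b$ satisfying \eqref{main3} is Borel, and hence prevalent. The convergence of the feedbacks follows from the continuity of $\hat u$. \qed

\section{Applications to robust control}

\subsection{Feedbacks and optimal trajectories}

The usual model of nonlinear $H^\infty$ control is
\[
f=f_0(t,x)+G(t,x)u,\qquad l=l_0(t,x)+\tfrac12|u|^2,
\]
with $U$ compact and convex. Suppose that $f_0,G,l_0$ are bounded, Lipschitz and $C^1$ in $x$, and that $g$ is bounded and Lipschitz. Then (H1) and (H2) hold, and $\hat u$ is the projection of $-G^\top p$ on $U$. Where the constraint is inactive,
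\[
\mathcal H=l_0+\langle p,f_0\rangle+\tfrac12\big\langle(\theta aI-GG^\top)p,p\big\rangle.
\]
This quadratic form is indefinite whenever there are fewer controls than states and $\theta a<\|G\|^2$. The graph of $\mathcal H$ in $p$ then contains a line segment through each such point. Our results cover this case. The following corollary holds for all data satisfying (H1) and (H2).

\begin{mycor}
Let $a$ be an intensity for which the conclusions of Theorem \ref{T1} hold. Fix $(t,x)$, and let $X^\eps$ and $p^\eps$ be the optimal trajectory and the adjoint process of Lemma \ref{Ladj}.

(i) For small $\eps$, outside an event of $\mathbf P$-probability at most $Ce^{-1/(C\eps)}$,
\[
\dist\big(p^\eps_s,\partial^{\eps^\kappa}_xV(s,X^\eps_s)\big)\le\eps^\kappa\quad\text{for all }s\in[t,T-\eps^\kappa].
\]

(ii) The laws of $X^\eps$ under $\mathbf P$ are tight. Every limit law as $\eps\to0$ is carried by Lipschitz solutions of
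\[
\dot X_s\in\co\big\{\hat f(s,X_s,p):p\in\partial_xV(s,X_s)\big\}\ \text{ a.e.},\qquad X_t=x.
\]

(iii) If $V_x$ is continuous on a relatively open set $O\subset[0,T)\times\R^n$, then $V^\eps_x\to V_x$ and $u^\eps\to u^0$ locally uniformly in $O$. If $V_x$ is H\"older continuous there with exponent $\alpha\in(0,1]$, both errors are $O(\eps^{\kappa\alpha})$ on compact subsets.
\end{mycor}

\begin{proof}
Outside an event of the stated probability, $\sup_s|X^\eps_s-x|\le T\sup|f|+1$. So (i) follows from \eqref{main1}. Part (iii) also follows from \eqref{main1}, together with (H2).

For (ii), $X^\eps$ is the sum of a uniformly Lipschitz process and a term that tends to zero uniformly in probability. This gives tightness. By Skorokhod's theorem we may assume that, along a subsequence, $X^\eps\to X$ and the noise term tends to zero, uniformly and almost surely. The difference quotient of $X$ over $[s,s+h]$ is then the limit of the averages of $\hat f(\tau,X^\eps_\tau,V^\eps_x(\tau,X^\eps_\tau))$ over this interval. As $\eps,h\to0$, these vectors approach the compact set $\hat f(s,X_s,\Pi(s,X_s))$. Now use \eqref{main2}.
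\end{proof}

Part (iii) is purely local. The characteristics issuing from $O$ may later run into singularities of $V$.

\subsection{A constant intensity for which the relation fails}

We now show that, under (H1) and (H2), the exceptional set in Theorem \ref{T1} cannot be removed. Let $n=2$, $\theta=1$, $a\equiv1$ and $T=1+L$, with $L$ to be chosen. Take $\chi\in C_c^\infty((\frac12,1))$ with $0\le\chi\le3$ and $\int\chi=1$. Let $U=[-8,8]^2$ and
\[
f=u,\qquad l=\frac{u_1^2}2+\frac{u_2^2}{2(1+\chi(t))},\qquad g(x)=\min\{2|x_2|,\ |x_2|+x_1^+,\ 1\}.
\]
Then (H1) and (H2) hold, we may take $K=2$, and $\mathcal H=-\frac12\chi(t)p_2^2$ for $|p|\le2$. The Hopf-Lax formula gives
\[
V(t,x)=\inf_z\big\{g(x_1,z)+\tfrac12(x_2-z)^2\big\}=\tfrac12x_2^2\qquad\text{for }t\le\tfrac12,\ |x_2|\le1.
\]
So $V$ is smooth near $t=0$, $x=0$, and $\partial_xV(0,0)=\{0\}$.

On $[1,T]$, equation \eqref{HJB} is the heat equation. Thus $V^\eps(1,x)=g_\eta(x):=\mathbf Eg(x+\eta Z)$, where $\eta=\sqrt{\eps L}$ and $Z$ is a standard Gaussian vector. Apply \eqref{rate} on $[0,1]$ with the terminal cost $g_\eta$. With $C$ independent of $L$, we get
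\[
\Big|V^\eps(0,(\eta\xi,0))-\inf_z\big\{g_\eta(\eta\xi,z)+\tfrac12z^2\big\}\Big|\le C\eta/\sqrt L.
\]
The infimum is attained at $z=O(\eta)$, because $g_\eta(x_1,z)\ge\min\{|z|,1\}-\eta$ and $g_\eta(x_1,0)\le2\eta$. Divided by $\eta$, it therefore converges as $\eta\to0$ to
\[
k(\xi):=\inf_\zeta\mathbf E\Big[|\zeta+Z_2|+\min\big\{|\zeta+Z_2|,(\xi+Z_1)^+\big\}\Big].
\]
We have $k(-\infty)=\sqrt{2/\pi}$ and $k(+\infty)=2\sqrt{2/\pi}$. Choose $\xi_0>0$ with $k(\xi_0)-k(-\xi_0)\ge3/4$, and then $L$ with $2C/\sqrt L\le1/4$. For all small $\eps$,
\[
V^\eps(0,(\eta\xi_0,0))-V^\eps(0,(-\eta\xi_0,0))\ge\eta/4.
\]
By the mean value theorem, $V^\eps_{x_1}\ge1/(8\xi_0)$ at some point between these two. Hence $\Pi(0,0)\not\subset\partial_xV(0,0)$, and the optimal feedbacks do not converge uniformly on any neighborhood of $(0,0)$.

\section{Concluding remarks}

For additive noise and under (H1) and (H2), the relation between the adjoint process and the value function passes to Whittle's limit for almost every noise intensity. It holds at every point with $t<T$ as an identity for the spatial Clarke gradient, and almost everywhere as an equality with $V_x$. For these intensities the risk-sensitive feedback converges almost everywhere to the feedback of the robust game.

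The proofs do not cover controlled diffusion coefficients, or discontinuous minimizers such as bang-bang controls. They give no information about a prescribed smooth intensity. The restriction $\gamma<1/2$ arises because the intensity must oscillate more strongly on short intervals than the martingale part of the adjoint process. We do not know whether Theorem \ref{T1} holds for Brownian or for generic smooth intensities, and we have not tried to optimize the exponent $\kappa$.

\end{document}
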